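# Each Probe Takes a Logarithm: Approximate Matrix Multiplication over a Re-Readable Sliding Window with Large Norm Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches for approximate matrix multiplication (AMM) over a sliding window pay a factor $\log R$ in space when the squared column norms range over $[1,R]$. This factor is known to be necessary if every column is seen only once. We ask how much of it remains when the window is still available in read-only storage.

We let a sketch see each column again as it expires, and probe at most $p$ further columns per arrival. For fixed $p$, we prove that the optimal space for error $\epsilon$ in dimensions $d_x,d_y$ is
$$\Theta\Big(\frac{d_x+d_y}{\epsilon}\,\log^{(p+1)}R\Big)\ \text{bits},$$
where $\log^{(i)}$ is the $i$-fold logarithm. The expiring column alone does not help, one probe gives $\log\log R$, and $\Theta(\log^*R)$ probes are necessary and sufficient to remove the factor.

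These bounds are for public-coin sketches with a small constant failure probability. Space is counted between arrivals, and computation is unrestricted. They hold when $1/\epsilon\ge\max(400,\log R)$, $\;d_x,d_y\ge\epsilon^{-1}\log^2R$, and the window length satisfies $\epsilon^{-2}\log R\lesssim N\le\sqrt R$.

## 1 Introduction

Many monitoring tasks need the product $X_WY_W^\top$ formed by the last $N$ column pairs of a stream, for example the recent correlation between queries and clicks. A sketch keeps an approximation of this product in a small amount of fast memory.

For a whole stream, Co-occurring Directions [5] achieves this with $O(1/\epsilon)$ columns, building on Frequent Directions [6]. Yao et al. [7] brought the problem to the sliding-window model of Datar et al. [8]. Xian, Guo, Zhang and Wang [1], and independently Yao, Chen and Chen [2], reduced the space to $O(\frac d\epsilon\log R)$ real numbers, where $d=d_x+d_y$. Both extend the covariance sketch of Yin et al. [3], and both prove that deterministic sketches need $\Omega(\frac d\epsilon\log R)$ bits. AeroSketch [4] later improved the update time at the same space.

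These lower bounds fill the window with $\log R$ blocks of decreasing weight. Each block will dominate the window at some later time, so all of them must be remembered now. The argument depends on the data being gone once it has been seen. Often it is not gone: the stream is written to a log, and an update can afford a few reads from it. A sketch might then forget the light blocks and fetch them shortly before they matter.

We determine how much this helps when the norm range is large. The model is given in Definition 1. Write $\lg x=\max(1,\log_2x)$, let $\lg^{(i)}$ be its $i$-fold iterate, and put
$$\Lambda_0=\lg R,\qquad \Lambda_p=\lg^{(p)}\min(\lg R,\,1/\epsilon)\quad(p\ge1).$$
If $1/\epsilon\ge\lg R$, then $\Lambda_p=\lg^{(p+1)}R$ for all $p$.

**Theorem 1.** *For every failure probability $0<\delta\le1/2$ there is a constant $C_\delta\ge1$ for which the following holds. Suppose that*
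$$\epsilon\le\tfrac1{400},\qquad C_\delta\,\epsilon^{-2}\lg R\le N\le\sqrt R,\qquad d_x,d_y\ge\epsilon^{-1}\lg^2R. \tag{1}$$

*(a) If $\delta\le1/(2p+2)$, the optimal space of a $p$-probe sketch is $\Theta(\frac d\epsilon\Lambda_p)$ bits.*

*(b) If $1/\epsilon\ge\lg R$, then $\log^*R$ probes suffice for $O(d/\epsilon)$ bits, and any sketch with $O(d/\epsilon)$ bits needs $\frac12\log^*R-O(1)$ probes.*

*The constants in (a) depend only on $\delta$.*

**Table 1.** Space for AMM over a sliding window. The new rows assume (1), $1/\epsilon\ge\lg R$, and the failure probabilities of Theorem 1.

| Access to old columns | Upper bound | Lower bound |
|---|---|---|
| None [1, 2] | $O(\frac d\epsilon\log R)$ reals | $\Omega(\frac d\epsilon\log R)$ bits, deterministic |
| Expiring column (new) | $O(\frac d\epsilon\log R)$ bits | matching, randomized |
| Expiring column and 1 probe (new) | $O(\frac d\epsilon\log\log R)$ bits | matching, randomized |
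| Expiring column and $p$ probes (new) | $O(\frac d\epsilon\log^{(p+1)}R)$ bits | matching, randomized |
| Expiring column and $\log^*R$ probes (new) | $O(\frac d\epsilon)$ bits | matching, randomized |

One might expect a single probe to remove the factor, since each column could be fetched just before it is needed. The obstacle is that a column is needed several times. When it lies $a$ blocks from the old end of the window, it is too light to matter alone, but sums of about $4^a$ such columns do matter. A block contains about $4^{-a}/\epsilon$ of these sums.

A sketch that does not re-read between distances $a'$ and $a$ must carry these sums for $a'-a$ blocks, at a cost of about $(a'-a)4^{-a}d/\epsilon$ bits. Each read can therefore reduce the distance only to roughly its logarithm. Section 5 builds one stream that makes all of these demands together.

The matching algorithm has two ingredients. Section 3 gives a sketch of $O(d/\epsilon)$ bits that splits into separately computable parts, where the parts that read many columns are small. Section 4 schedules these parts so that no step exceeds $p$ probes, however uneven the blocks are.

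Trade-offs between memory and probes to a read-only input are well studied for static problems [10]; a recent example concerns approximate matrix powers [11]. Our counting step follows Borodin and Cook [9]. Iterated logarithms also arise in trade-offs between rounds and communication [12]. We know of no earlier trade-off of this form for window sketches.

## 2 Preliminaries

### 2.1 Notations and Basic Concepts

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use the following standard facts [20].

- A $d_x\times d_y$ standard Gaussian matrix $G$ has $\mathbb E\|G\|_2\le\sqrt{2d}$.
- A standard Gaussian vector in $\mathbb R^m$ has norm above $2\sqrt m$ with probability at most $e^{-m/2}$.
- The unit sphere of $\mathbb R^n$ has a $\frac14$-net of size at most $9^n$. Over two such nets, $\max u^\top Ev\ge\frac12\|E\|_2$.
- For $\rho\ge1$, a ball of radius $\rho\sqrt m$ in $\mathbb R^m$ contains $O(\rho)^m$ integer points.

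### 2.2 Problem Definition

At time $t$, a pair $x_t\in\mathbb R^{d_x}$, $y_t\in\mathbb R^{d_y}$ arrives, with $\|x_t\|^2,\|y_t\|^2\in[1,R]$. We call the pair a *column*. The matrices $X_W,Y_W$ consist of the last $N$ columns.

**Definition 1 ($p$-probe sketch).** A $p$-probe sketch with space $S$ keeps $S$ bits from one step to the next. At step $t$ it is shown the arriving column $t$ and, if $t>N$, the expiring column $t-N$. It may then read at most $p$ columns of the window, chosen adaptively, and it updates its memory. The current time and a public random string are free. Computation within a step is unrestricted.

The sketch has error $\epsilon$ and failure probability $\delta$ if, for every fixed stream and time $t\ge N$, the matrices $A_W,B_W$ computed from its memory satisfy
$$\|X_WY_W^\top-A_WB_W^\top\|_2\le\epsilon\|X_W\|_F\|Y_W\|_F$$
with probability at least $1-\delta$.

The *mass* of column $t$ is $\mu_t=\lceil\|x_t\|\|y_t\|\rceil$. By Cauchy–Schwarz, the total mass $\mu_W$ of the window satisfies
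$$N\le\mu_W\le2\|X_W\|_F\|Y_W\|_F. \tag{2}$$

### 2.3 Random Rounding

We combine threshold sampling [13] with unbiased quantization [14]. An *item* is a rank-one matrix $P$ with a mass $\mu\ge\|P\|_*$. Each item has its own uniform variable $U\in(0,1)$. It is *used at threshold $\tau$* if $U\le\mu/\tau$.

The rounding $[P]_\tau$ of an unused item is $0$. For a used item, write $\max(1,\tau/\mu)P=\tau uv^\top$ with $\|u\|=\|v\|$. Round each coordinate of $u$ to a neighbouring multiple of $d_x^{-1/2}$, and each coordinate of $v$ to a neighbouring multiple of $d_y^{-1/2}$, independently and without bias. Set $[P]_\tau=\tau\tilde u\tilde v^\top$. The *size* of this rounding is $\lceil\log_2(2+\mu/\tau)\rceil$, which is at most $2+\mu/\tau$.

**Lemma 1.** *We have $\mathbb E[P]_\tau=P$ and $\mathbb E\|[P]_\tau-P\|_F^2\le2\tau\mu$. The rounding of a used item has nuclear norm at most $4\max(\mu,\tau)$ and can be stored in $O(d\cdot\mathrm{size})$ bits.*

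The next lemma follows from Maurey's sampling argument [17] and a greedy step in the manner of Frieze and Kannan [18].

**Lemma 2.** *For each integer $r\ge1$ there is a set $\mathcal N_r$ of $2^{O(dr)}$ matrices with the following property. Every $M$ with $\|M\|_*\le1$ has an $M'\in\mathcal N_r$ with $\|M-M'\|_2\le2/r$ and $\|M-M'\|_F\le\sqrt{6/r}$.*

The proofs of all statements are in Appendix A.

## 3 Our Solution

We first approximate the sum $M$ of a collection of items whose total mass is at most a known bound $V$. Let $k=16^h$ for an integer $h\ge0$. We call the following structure a *$(k,V)$-sketch*.

**Sketch Structure.** For $0\le b\le h$, define
$$n_b=k\,16^b,\qquad \tau_b=V/n_b,\qquad r_b=k\,4^{-b},\qquad M_b=\sum_P[P]_{\tau_b}.$$
An item has the same $U$ at all thresholds. The roundings are drawn from the public string, so they can be recomputed whenever the item is seen. As in multilevel Monte Carlo [15], we write
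$$M_h=M_0+\sum_{b=1}^hD_b,\qquad D_b=M_b-M_{b-1}.$$

The sketch has one *part* for each term. Part $b$ needs only the items used at $\tau_b$, and we say that it *uses* them.

Part $0$ lists its rounded items. It fails if there are more than $2n_0$ of them.

Part $b\ge1$ keeps a buffer and a vector $c$ of $m=dr_b$ integer counters. It has public standard Gaussian matrices $G_1,\dots,G_m$, which define $\mathcal A(Z)=(\langle G_i,Z\rangle)_{i\le m}$. One counter unit is worth $\gamma_b=V/(8^b\sqrt{n_b})$. Let $\mathcal C_b$ be the set of integer vectors within distance $128\cdot64^b\sqrt m$ of $\mathcal A(Z)/\gamma_b$ for some $Z\in24V\mathcal N_{r_b}$. The vector $c$ is stored as an index into $\mathcal C_b$. It is zero, and takes no space, until the first flush.

**Update Algorithm.**

> **Algorithm 1: give a used item $P$ to part $b\ge1$.**
> 1. For $b'\in\{b-1,b\}$, update the count of items used at $\tau_{b'}$. Fail if it exceeds $2n_{b'}$.
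> 2. Put $[P]_{\tau_b}$ in the buffer. If $P$ is used at $\tau_{b-1}$, also put in $-[P]_{\tau_{b-1}}$.
> 3. If the buffer has total size at least $r_b$, *flush* it. Let $Z$ be its sum. Round the entries of $\mathcal A(Z)/\gamma_b$ to neighbouring integers, independently and without bias, and add the result to $c$. Empty the buffer. Fail if $c\notin\mathcal C_b$.

Buffering keeps the number of counter roundings at $2^{O(b)}$, independent of $k$. This is why $O(b)$ bits per counter suffice.

**Query Algorithm.** If some part has failed, return $\hat M=0$. Otherwise, for each $b\ge1$, let $Z$ be the sum of the buffer and form the Gaussian estimator (compare [16])
$$\hat D_b=\frac1m\sum_{i=1}^m\big(\gamma_bc_i+\langle G_i,Z\rangle\big)G_i.$$
Return $\hat M=M_0+\sum_b\hat D_b$.

**Theoretical Analysis.**

**Theorem 2.** *Fix items of total mass at most $V$. Suppose that each part is given every item it uses, once, in an order that may depend on the variables $U$. Then $\mathbb E\|\hat M-M\|_2=O(V/k)$. Part $b$ accepts at most $2k16^b$ items. After receiving $n$ items, it occupies*
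$$O\Big(d\,(b+1)^2\min\big(k4^{-b},\sqrt{nk}\,\big)\Big)\ \text{bits}. \tag{3}$$
*In particular, the whole sketch takes $O(dk)$ bits.*

## 4 Sliding Windows with Probes

Let $p\ge1$ and $k=16^h\ge16$. The simpler case $p=0$ is treated at the end of Appendix A.4. Column $t$ is the item $x_ty_t^\top$ with mass $\mu_t$ and variable $U_t$.

Cut the stream into *epochs* of $H=\lfloor N/2\rfloor$ steps. The window meets at most four epochs, and at most one of them is partly expired. We keep the following structures for each of them.

**Running Summary.** This structure serves the epoch until its first column expires. Segment $0$ contains the columns whose prefix mass within the epoch is at most $N$. Segment $j\ge1$ contains those with prefix mass in $(32^{j-1}N,32^jN]$.

The columns of segment $j$ enter a $(k,32^jN)$-sketch as they arrive. When the segment ends, we add its estimate to the stored summary of the earlier segments. We then replace this sum by the point of $32^jN\mathcal N_k$ nearest to it in spectral norm.

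**Index.** Let $s_t$ be the total mass of column $t$ and the later columns of its epoch. While the epoch arrives, we list the columns with
$$U_t\le k^2\mu_t/\max(N,s_t),$$
using the current value of $s_t$. This value only grows, so a dropped column never qualifies again, as in [19]. An entry records the time, mass and prefix mass of the column, but no vectors.

The index has capacity $n^*=\lceil18k^2\log_2(2NR)\rceil$. If it ever overflows, we abandon the structures below, and estimate the epoch by $0$ once it begins to expire.

**Multi-Layer Sketch Structure.** Once the epoch is complete, layer $0$ contains its columns with $s_t\le N$. Layer $j\ge1$ contains those with $s_t\in(32^{j-1}N,32^jN]$. There are $O(\lg R)$ layers, and higher layers expire first.

Layer $j$ has *copies* $e=0,\dots,h$. Copy $e$ is a $(k16^{-e},\,2\cdot32^jN)$-sketch of the layer. Part $b$ of copy $e$ has *grade* $\nu=e+b$, so $0\le\nu\le h$.

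Order the columns of a layer by decreasing $\mu_t/U_t$. Each part uses a prefix of this order. Its threshold is at least $\max(N,s_t)/k^2$, so the prefix lies in the index and is known without any probe. If a prefix is too long for its part, we mark that copy as failed at once and skip it. Every remaining part of grade $\nu$ uses at most $2k16^\nu$ columns.

**Readers.** Define
$$\nu_0=1+\lceil\min(\lg R,k)\rceil,\qquad \nu_{i+1}=\lceil2\log_2\nu_i\rceil.$$
Let $q$ be the smaller of $p$ and the first $i\ge1$ with $\nu_i\le16$. Redefine $\nu_{q+1}=0$. For $1\le i\le q$, *reader $i$* is responsible for the parts with grade in $[\nu_{i+1},\nu_i)$.

In each layer, take the longest prefix used by a part of reader $i$. Cut it into consecutive *chunks* of lengths $1,2,4,\dots$ for as long as possible. Cut the remainder according to the binary expansion of its length. Then each length occurs at most twice per layer, and a chunk of length $z$ starts at position $z$ or later.

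For each reader $i$ and each length $z$, list the chunks of that length from the oldest layer to the newest as $K_1,K_2,\dots$. The expiry of one chunk pays for reading a later chunk of the same length:

> Whenever a column of $K_a$ expires, reader $i$ probes one unread column of $K_{a+2\nu_i}$, if that chunk exists. It gives the column to all of its parts that use it.

A column lies in at most one chunk per reader, so this costs at most $q\le p$ probes per step.

**Preparation.** Two things must be done before the epoch begins to expire. The parts of grade at least $\nu_1$ must be completed in all layers. Also, the first $2\nu_i$ chunks of each list of reader $i$ must be read. One probe per indexed column does both. We make these probes during the next epoch, at steps when no indexed column expires.

**Update Algorithm.**

> **Algorithm 2: step $t$.**
> 1. Add column $t$ to the running summary and the index of its epoch.
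> 2. Insert $-x_{t-N}y_{t-N}^\top$ into copy $0$ of the layer of the expiring column, as a new item of mass $\mu_{t-N}$ with fresh randomness. The layer is known from the remaining mass of its epoch. Discard the layer if it is now empty.
> 3. If the expiring column is indexed, let the readers make their probes. Otherwise make one preparation probe, if any is pending.

**Query Algorithm.** For each epoch with no expired column, take its stored summary plus the estimate of its open segment. In the partly expired epoch, let $j$ be the layer of the oldest live column, and take copy $e$ of layer $j-e$ for $0\le e\le\min(h,j)$. Add all these estimates. Return the factors of a best rank-$k$ approximation of the sum.

**Theoretical Analysis.**

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $p\ge0$, all powers $k\ge16$ of $16$, and all $N\ge Ck^2\lg(NR)$. There is a $p$-probe sketch whose output has at most $k$ columns and satisfies, at each time,*
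$$\mathbb E\|X_WY_W^\top-A_WB_W^\top\|_2\le\frac Ck\|X_W\|_F\|Y_W\|_F.$$
*Its space is at most $C\big(dk\lambda+k^2\lg^2(NR)\big)$ bits, where $\lambda=\lg R$ if $p=0$, and $\lambda=\lg^{(p)}\min(\lg R,k)$ if $p\ge1$.*

## 5 Space Lower Bound

The lower bound rests on one lemma. It says that a sum of random vectors can be estimated well only by reading nearly all of them, or by spending a vector's worth of memory on it.

**Lemma 3.** *Let $z_1,z_2,\dots$ be finitely many independent uniform vectors in $\{\pm1\}^D$. Fix disjoint index sets $I_1,\dots,I_\Gamma$. A procedure receives $S$ bits that may depend on all the vectors. It then reads vectors adaptively and announces, in order, estimates $\hat z_I$ for $I=I_1,\dots,I_\Gamma$. It may keep reading between announcements.*

*Call $I$* lucky *if exactly $n\ge1$ of its vectors are unread when $\hat z_I$ is announced, and $\|\hat z_I-\sum_{t\in I}z_t\|<\sqrt{nD}/8$. Then the expected number of lucky sets is at most $6(S+\Gamma)/D$.*

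In our hard stream, $y_t$ is a scaled random sign vector. The vector $x_t$ places the column in $\ell$ groups of very different sizes, each with its own row of the product. The sums over these groups fall due at widely separated times. Lemma 3 then forces almost $\ell$ separate probes of a typical column.

**Theorem 4.** *Let $\epsilon\le1/400$, $\delta\le1/2$ and $R\ge N^2$, and let $N,d_x,d_y\ge\epsilon^{-1}\lg R$. Let $\ell$ be an integer with $(1-\delta)\ell\ge p+\frac12$. Every $p$-probe sketch with error $\epsilon$ and failure probability $\delta$ has space at least $c\,\frac d\epsilon\Lambda_{\ell-1}$, where $c>0$ is an absolute constant.*

The hard streams have $\|x_t\|=\|y_t\|$. A covariance sketch with error $\epsilon/2$ for the stacked vectors $(x_t;y_t)/\sqrt2$ therefore solves AMM on them. Hence the bound also applies to the covariance problem of [3].

## 6 Conclusion

Under the conditions of Theorem 1, the $\log R$ factor in sliding-window AMM survives both randomization and access to the expiring column. When $1/\epsilon\ge\log R$, each probe per arrival replaces the factor by its logarithm, and no sketch does better.

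Three questions remain open.

- Our lower bound uses columns heavier than a whole window of light ones. We claim no tight bound for $R<N^2$.
- If the expiring column is not free, Theorem 4 still holds, but our algorithm needs $p+1$ probes.
- Our algorithm searches exponentially large sets. We do not know whether the same space can be achieved with fast updates.

## A Proofs

### A.1 Proof of Lemma 1

Unbiasedness follows from the independence of $U$, $\tilde u$ and $\tilde v$. Put $\rho=\max(1,\mu/\tau)$, so that $\|u\|^2=\|v\|^2\le\rho$. Rounding moves $u$ by at most $1$, and $\mathbb E\|\tilde u\|^2\le\|u\|^2+\frac14$. The same holds for $v$.

If $\mu\ge\tau$, the variance is at most $\tau^2(\rho/2+1/16)\le\tau\mu$. If $\mu<\tau$, the second moment is at most $(\mu/\tau)\tau^2(5/4)^2\le2\tau\mu$.

The nuclear norm is at most $\tau(\sqrt\rho+1)^2\le4\tau\rho$. Finally, $\sqrt{d_x}\,\tilde u$ is an integer vector of norm at most $2\sqrt{\rho d_x}$. By concavity of the logarithm, self-delimiting binary codes for its entries take $O(d_x\log(2+\rho))$ bits. The same holds for $\tilde v$. ∎

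### A.2 Proof of Lemma 2

Treat the terms of the singular value decomposition of $M$ as items, with the singular values as masses. Round them at threshold $1/r$. The expected squared Frobenius error is at most $2/r$, and the expected total size is at most $3r$. By Markov's inequality, some outcome has squared error at most $6/r$ and total size at most $9r$. It takes $O(dr)$ bits.

Let $E$ be the residual. While $\|E\|_2>2/r$, choose $u,v$ from the $\frac14$-nets with $u^\top Ev\ge1/r$, and move $uv^\top/r$ from $E$ to the approximation. Each step lowers $\|E\|_F^2$ by at least $1/r^2$. So there are at most $6r$ steps, each described by $O(d)$ bits. Let $\mathcal N_r$ be the set of all matrices with such a description. ∎

### A.3 Proof of Theorem 2

**Failure by counting.** The number of items used at $\tau_b$ has mean and variance at most $n_b$. It exceeds $2n_b$ with probability at most $1/n_b$. These probabilities sum to $O(1/k)$.

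Condition on the variables $U$ and on the rounded items, and assume that no count is exceeded. This fixes the contents of every flush, independently of the $G_i$.

By Lemma 1, the roundings at one threshold $\tau_b$ have total nuclear norm at most $4(V+2n_b\tau_b)=12V$. Their total size is at most $5n_b$. Hence part $b$ receives total size at most $6n_b$, and it makes at most
$$F=6n_b/r_b=6\cdot64^b$$
flushes.

**Failure by leaving $\mathcal C_b$.** Consider the run in which the test $c\in\mathcal C_b$ is omitted. After a flush, let $Z$ be the sum of everything flushed so far. Then $\|Z\|_*\le24V$. By Lemma 2, some $Z'\in24V\mathcal N_{r_b}$ has
$$\|Z-Z'\|_F\le24\sqrt6\,V/\sqrt{r_b}=24\sqrt6\cdot64^b\gamma_b.$$
Except with probability $e^{-m/2}$, we have $\|\mathcal A(Z-Z')\|\le2\sqrt m\,\|Z-Z'\|_F$. Also $\|c-\mathcal A(Z)/\gamma_b\|\le F\sqrt m$ always. Since $48\sqrt6+6<128$, it follows that $c\in\mathcal C_b$.

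We have $m\ge2r_b\ge2\sqrt k$ and $F\le6k^{3/2}$. So the probability of this kind of failure, over all parts and flushes, is at most $6hk^{3/2}e^{-\sqrt k}=O(1/k)$. A failure of either kind causes error at most $V$. Failures therefore contribute $O(V/k)$ to the expected error.

**Error.** In the run without the test,
$$\hat D_b-D_b=\Big(\frac1m\sum_i\langle G_i,D_b\rangle G_i-D_b\Big)+\frac{\gamma_b}m\sum_{i,f}\xi_{if}G_i,$$
where $\xi_{if}\in[-1,1]$ is the rounding error of counter $i$ at flush $f$.

For the first term, assume $D_b\ne0$ and put $\bar D=D_b/\|D_b\|_F$. Write $G_i=g_i\bar D+G_i^\perp$, where $g_i$ is standard normal and independent of $G_i^\perp$. The term is distributed as
$$\|D_b\|_F\Big[\Big(\frac{\|g\|^2}m-1\Big)\bar D+\frac{\|g\|}mG_1^\perp\Big].$$
Jensen's inequality gives $\mathbb E\|G_1^\perp\|_2\le\mathbb E\|G_1\|_2\le\sqrt{2d}$. So the expected spectral norm of this term is at most $3\|D_b\|_F\sqrt{d/m}=3\|D_b\|_F/\sqrt{r_b}$.

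For the second term, note that the $\xi_{if}$ are independent and centred given the $G_i$. By convexity, replacing them one at a time by independent uniform signs cannot decrease the expected norm. Given the signs, the sum is a multiple of a standard Gaussian matrix, and the multiplier has mean square at most $mF$. So the expected norm of the second term is at most
$$\gamma_b\sqrt{2dF/m}=\sqrt{12}\,V/\sqrt{n_br_b}.$$

Now average over the rounded items. Lemma 1 gives $\mathbb E\|M_b-M\|_F^2\le2V^2/n_b$, so $\mathbb E\|D_b\|_F=O(V/\sqrt{n_b})$. Since $n_br_b=4^bk^2$, part $b$ contributes $O(2^{-b}V/k)$. Since $n_h=k^2$, we also have $\mathbb E\|M_h-M\|_F=O(V/k)$. Summing proves the error bound.

**Space.** We have $|\mathcal C_b|\le2^{O(dr_b)}\cdot2^{O(bm)}$, so the counters take $O(dbr_b)$ bits. Between steps the buffer has size below $r_b$, and part $0$ has size at most $5k$. This gives the first term of the minimum in (3).

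The second term matters only if $n\le k$. In that case, by concavity, the total size received is at most
$$2n\big(1+\log_2(2+n_b/n)\big)=O\big((b+1)\sqrt{nk}\big).$$
The counters exist only after the total size received has reached $r_b$. So the space is at most $O(d(b+1))$ times the total size received. The item counts take $O(\log(2k))$ bits, which both terms absorb. ∎

### A.4 Proof of Theorem 3

Assume first that $p\ge1$.

**The index.** An epoch has mass at most $2NR$. At any moment, the expected number of qualifying columns is therefore at most
$$k^2\sum_t\frac{\mu_t}{\max(N,s_t)}\le k^2\int_0^{2NR}\frac{dx}{\max(N,x)}=k^2\big(1+\ln(2R)\big)\le n^*/6.$$
By the Chernoff bound and a union bound, the index overflows with probability at most $N2^{-n^*}\le1/k$. Overflow thus contributes at most $\mu_W/k$ to the expected error. The index takes $O(k^2\lg^2(NR))$ bits. The chunks and the schedule are determined by the indexes, the time and the public string.

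**Preparation finishes in time.** During the $H$ steps after an epoch, none of its columns expires. The columns that do expire come from at most two epochs, so at most $2n^*$ of them are indexed. For large $C$ we have $H\ge3n^*$, which leaves at least $n^*$ steps for preparation.

**The readers finish in time.** Let $j$ be the layer of the oldest live column. Consider one list of reader $i$, and let $K_1,\dots,K_a$ be its chunks in layers above $j$. These have expired completely. Hence all chunks up to $K_{a+2\nu_i}$ have been read completely. A layer has at most two chunks in the list, so these include all chunks of layers $j,j-1,\dots,j-\nu_i+1$.

A part of copy $e$ that belongs to reader $i$ has $e<\nu_i$. So copy $e$ of layer $j-e$ is complete, or marked as failed, whenever a query uses it. Each reader probe goes to a layer strictly newer than that of the expiring column, so it stays inside the window.

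**Error.** Let $E_j$ be the expected error of a running summary just after segment $j$ ends, and let $j'<j$ be the previous nonempty segment. Theorem 2 and Lemma 2 give
$$E_j\le2E_{j'}+O(32^jN/k),$$
with no first term for the first segment. Hence $E_j=O(32^jN/k)$. The open segment $j$ of an unexpired epoch has $32^jN\le32\mu_W$. So such an epoch contributes $O(\mu_W/k)$.

In the partly expired epoch, the oldest live layer $j$ also has $32^jN\le32\mu_W$. Its copy $0$ has received items of total mass at most $2\cdot32^jN$, and these items sum to the live portion of the layer. By Theorem 2, copy $e$ of layer $j-e$ has expected error
$$O\big(32^{j-e}N\cdot16^e/k\big)=O(2^{-e}\mu_W/k).$$
The omitted layers have total mass at most $32^{j-h-1}N\le\mu_W/k$.

So the sum of the estimates has expected error $O(\mu_W/k)$. The $(k+1)$-st singular value of $X_WY_W^\top$ is at most $\mu_W/k$. By Weyl's inequality, truncation to rank $k$ at most doubles the error and adds $\mu_W/k$. Now apply (2).

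**Space.** The running summaries and the oldest live layer take $O(dk)$ bits. In the other layers, there are at most $\nu+1$ parts of grade $\nu$. By (3), such a part occupies $O(d(\nu+1)^2\phi_\nu(n))$ bits after $n$ items, where
$$\phi_\nu(n)=\min\big(k4^{-\nu},\sqrt{nk}\,\big).$$

If $\lg R>k$, then $\nu_1>h$ and no part has grade at least $\nu_1$. Otherwise those parts take $O(dk\,2^{-\nu_1}\lg R)=O(dk)$ bits in total.

Now consider reader $i$. Since $\phi_\nu$ is subadditive, we may charge the space of a part to the chunks from which it has received columns. In the notation above, no chunk beyond $K_{a+2+2\nu_i}$ has been touched. So each list has at most $2\nu_i+2$ touched chunks in live layers. This also holds before the epoch begins to expire.

A chunk of length $z$ starts at position $z$ or later, so it feeds a part of grade $\nu$ only if $z\le2k16^\nu$. Summing over powers of two,
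$$\sum_{z\le2k16^\nu}\phi_\nu(z)=O\big((\nu+1)k4^{-\nu}\big).$$
Indeed, the terms with $z\le k16^{-\nu}$ form a geometric series, and there are $O(\nu+1)$ other terms. Reader $i$ therefore uses
$$O\Big(dk\,\nu_i\sum_{\nu\ge\nu_{i+1}}(\nu+1)^44^{-\nu}\Big)=O\big(dk\,\nu_i2^{-\nu_{i+1}}\big)\ \text{bits}.$$

For $1\le i<q$ this is $O(dk/\nu_i)$. These bounds sum to $O(dk)$, because $\nu_i>16$ implies $\nu_{i+1}\le\frac23\nu_i$.

Reader $q$ uses $O(dk\nu_q)$ bits. For $x\ge1$ we have $\lceil2\log_2(16x)\rceil\le16\lg x$. By induction, $\nu_i\le16\lg^{(i)}\min(\lg R,k)$ for all $i\le q$. Either $q=p$ or $\nu_q\le16$, so $\nu_q\le16\lambda$.

**The case $p=0$.** Use the scales $V_j=2^jN$ for $0\le j\le\lceil\log_2(2R)\rceil$. At scale $j$, assign column $t$ to bucket $\lfloor\sum_{u<t}\mu_u/V_j\rfloor$. Keep a $(k,4V_j)$-sketch for each of the two latest bucket numbers.

A column of mass at most $V_j$ is inserted on arrival. Its negative is inserted on expiry, if its bucket is still kept. Each sketch thus receives mass at most $4V_j$. The bookkeeping needs only $\mu_W$ and the total mass modulo the largest scale.

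A query takes the least $j$ with $V_j\ge\mu_W$, so $V_j\le2\mu_W$. At this scale the window lies in the two kept buckets, and none of its columns was skipped. The items of the two sketches therefore sum to $X_WY_W^\top$. Theorem 2 and truncation give the error bound. The space is $O(dk\lg R+\lg(NR))$. ∎

### A.5 Proof of Lemma 3

Let $\Sigma$ be a sum of $n\ge1$ uniform signs. Its values are spaced by $2$, and each has probability at most $\min(\frac12,n^{-1/2})$. An open interval of length $\sqrt n/2$ contains at most $\lceil\sqrt n/4\rceil$ of them. This number is $1$ if $n\le16$, and at most $\sqrt n/2$ otherwise. Hence, for every real $v$, we have $|\Sigma-v|\ge\sqrt n/4$ with probability at least $\frac12$.

Apply this to each coordinate of a sum of $n$ uniform sign vectors. By Hoeffding's inequality, at least $D/4$ coordinates deviate by this much, except with probability $e^{-D/8}$. So the sum lies at distance less than $\sqrt{nD}/8$ from a given point with probability at most $e^{-D/8}$.

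Fix an $S$-bit string $\sigma$. Run the procedure from $\sigma$ on uniform vectors, whether or not $\sigma$ is the string it would have received. Let $Y_\sigma$ be the number of lucky sets.

When $\hat z_I$ is announced, condition on all vectors read so far and on all vectors of the earlier sets. This determines $\hat z_I$, the unread portion of $I$, and which earlier sets were lucky. The sets are disjoint, so the unread vectors of $I$ are still independent and uniform. Thus $I$ is lucky with conditional probability at most $e^{-D/8}$. It follows that $\mathbb E\,e^{DY_\sigma/8}\le2^\Gamma$.

The actual number of lucky sets is at most $\max_\sigma Y_\sigma$. By Jensen's inequality,
$$\mathbb E\max_\sigma Y_\sigma\le\frac8D\ln\sum_\sigma\mathbb E\,e^{DY_\sigma/8}\le\frac{8\ln2}D(S+\Gamma)\le\frac{6(S+\Gamma)}D.\qquad∎$$

### A.6 Proof of Theorem 4

By symmetry, assume $D:=d_y\ge d_x$. Let $\kappa$ be the largest power of two not exceeding $1/(400\epsilon)$. Let $S$ be the space of the sketch, and let $s\ge1$ be the least power of two with $S\le s\kappa D$. Set $a_1=0$ and, for $1\le i\le\ell$,
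$$g_i=4^{a_i+i-1},\qquad \Delta_i=2^{i+8}s\,g_i,\qquad a_{i+1}=a_i+\Delta_i,\qquad \eta_i=2^{-i-4}.$$
We show that the following two inequalities cannot both hold:
$$a_{\ell+1}\le\tfrac12\lg R\qquad\text{and}\qquad g_\ell\le\kappa. \tag{4}$$
Suppose that they do.

**The stream.** It begins with $J=a_{\ell+1}$ blocks of $\kappa$ columns each. Block $j$ has weight $w_j=2^{J-j}N$. These weights lie in $[1,R]$, by (4) and $N\le\sqrt R$.

For each level $i\le\ell$, partition every block into *level-$i$ groups* of $g_i$ columns. This is possible because $g_i\le\kappa$ and both are powers of two. Give every group $I$, at every level, its own standard basis vector $e_I\in\mathbb R^{d_x}$. Reserve one more basis vector $e_0$. This uses at most $2J\kappa+1\le d_x$ coordinates.

Let $\alpha_i^2=2^{-i}$ for $i<\ell$, and $\alpha_\ell^2=2^{1-\ell}$, so that $\sum_i\alpha_i^2=1$. Column $t$ of block $j$ is
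$$x_t=\sqrt{w_j}\,\sum_{i=1}^\ell\alpha_i\,e_{I_i(t)},\qquad y_t=\sqrt{w_j/D}\;z_t.$$
Here $I_i(t)$ is the level-$i$ group of $t$, and the $z_t\in\{\pm1\}^D$ are independent and uniform. All later columns have $x_t=e_0$ and a fixed unit vector as $y_t$.

**Deadlines.** Put $T_u=N+(u-1)\kappa$. All blocks have arrived by time $T_0$, because $(J+1)\kappa\le N$. For $1\le u\le\Delta_\ell$, the window at time $T_u$ consists of blocks $u,\dots,J$ and unit columns. Therefore
$$\|X_W\|_F\|Y_W\|_F\le2\kappa w_u+N\le3\kappa w_u.$$

Say that the level-$i$ groups of block $u+a_i$ are *due* at $T_u$. This block exists, since $u+a_i\le\Delta_\ell+a_\ell=J$. For a due group $I$, row $e_I$ of $X_WY_W^\top$ equals $\alpha_iw_{u+a_i}D^{-1/2}\sum_{t\in I}z_t^\top$. Let $\hat z_I$ be the same row of $A_WB_W^\top$, divided by this scalar factor.

A row of a matrix has norm at most the spectral norm. So if the output at $T_u$ is correct,
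$$\Big\|\hat z_I-\sum_{t\in I}z_t\Big\|\le3\epsilon\kappa\,2^{a_i+i/2}\sqrt D<\frac{2^{a_i+i/2}\sqrt D}{64}=\frac{\sqrt{\eta_ig_iD}}8. \tag{5}$$

**Probes forced by one level.** Fix $i$. The numbers $\Delta_1<\dots<\Delta_\ell$ are powers of two. So the time interval $(T_0,T_{\Delta_\ell}]$ splits into *periods* $(T_v,T_{v+\Delta_i}]$, with $v$ a multiple of $\Delta_i$. The number of level-$i$ groups due in one period is
$$\Gamma=\Delta_i\kappa/g_i=2^{i+8}s\kappa.$$

Condition on the coins of the sketch. During a period, the sketch is a procedure of the kind in Lemma 3. Its $S$ bits are its memory at time $T_v$. Its reads are its probes and the expiring columns. The arriving columns are fixed.

We have $12/\eta_i=192\cdot2^i\le384\kappa\le D$, because $2^i\le2g_i\le2\kappa$. Hence the expected number of lucky groups in a period is at most
$$6s\kappa+6\Gamma/D\le\eta_i\Gamma.$$

By time $T_u$, only blocks before $u$ have expired. So every read of a group, up to the time it is due, is a probe. Suppose that the output at $T_u$ is correct and that a group due at $T_u$ is not lucky. By (5), fewer than $\eta_ig_i$ of its columns are unread. Thus at least $(1-\eta_i)g_i$ of them were probed in $(T_v,T_u]$. *Charge* these probes to level $i$.

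Each output is correct with probability at least $1-\delta$. So the expected number of probes charged to level $i$ is at least
$$(1-\eta_i)(1-\delta-\eta_i)\,\Delta_\ell\kappa\ \ge\ (1-\delta-2\eta_i)\,\Delta_\ell\kappa.$$

**Different levels charge different probes.** Define the *lead* of a probe into block $j$, made during $(T_{u'-1},T_{u'}]$, to be $j-u'$. A probe charged to level $i$ has $j=u+a_i$ with $v<u'\le u\le v+\Delta_i$. Its lead therefore lies in $[a_i,a_{i+1})$. These intervals are disjoint.

The sketch makes at most $p\Delta_\ell\kappa$ probes in $(T_0,T_{\Delta_\ell}]$. Hence
$$p\ \ge\ (1-\delta)\ell-2\sum_i\eta_i\ \ge\ p+\tfrac12-\tfrac18,$$
a contradiction. So (4) fails.

**Solving the recursion.** We have $a_2=512s$. If $\ell=1$, then $g_1=1\le\kappa$, so $a_2>\frac12\lg R$.

Now let $\ell\ge2$. Since $g_\ell\le a_{\ell+1}$ and $\kappa>1/(800\epsilon)$, the failure of (4) gives
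$$800\,a_{\ell+1}\ge\min(\lg R,1/\epsilon).$$
For $i\ge2$ we have $a_i\ge\max(i,512s)$. Therefore $\Delta_i=64s\,8^i4^{a_i}\le2^{6a_i}$ and $a_{i+1}\le2^{7a_i}$. It follows that $\lg(800a_{i+1})\le800a_i$. Apply this for $i=\ell,\ell-1,\dots,2$. For every $\ell\ge1$ we obtain
$$800\cdot512\,s\ge\Lambda_{\ell-1}. \tag{6}$$

**From $s$ to $S$.** Use the same stream with one block and one level. The output at time $N$ is computed from memory alone. Apply Lemma 3 to that memory, with no reads and with the $\kappa$ single columns as the sets. By (5), all of them are lucky whenever the output is correct. So $\kappa/2\le6(S+\kappa)/D$, which gives $S\ge\kappa D/24$.

By the choice of $s$, it follows that $s\le24S/(\kappa D)$. Combining this with (6), $\kappa>1/(800\epsilon)$ and $D\ge d/2$ proves the theorem. ∎

### A.7 Proof of Theorem 1

For the upper bounds, apply Theorem 3 with $k\ge16$ the least power of $16$ that is at least $C/(\epsilon\delta)$. Markov's inequality gives error $\epsilon$ with failure probability $\delta$.

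Under (1) we have $\lg(NR)\le2\lg R$. So the condition on $N$ holds for a suitable $C_\delta$, and $k^2\lg^2(NR)=O_\delta(d/\epsilon)$. For $x\ge1$ and $\beta\ge2$ we have $\lg(\beta x)\le\beta\lg x$. Iterating this gives $\lambda=O_\delta(\Lambda_p)$, uniformly in $p$. The space is therefore $O_\delta(\frac d\epsilon\Lambda_p)$, which is $O_\delta(d/\epsilon)$ for $p=\log^*R$.

For the lower bound in (a), apply Theorem 4 with $\ell=p+1$. This is allowed because $\delta\le1/(2p+2)$.

For the lower bound in (b), take $\ell=2p+1$, which is allowed for every $\delta\le\frac12$. The space is then $\Omega(\frac d\epsilon\lg^{(2p+1)}R)$. It can be $O(d/\epsilon)$ only if $2p+1\ge\log^*R-O(1)$. ∎
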